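# Pre-Opacity in Discrete-Event Systems: A Short Direct Proof of PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang and Yin introduced $K$-step instant and trajectory pre-opacity, characterized both properties by state estimates, and proved that deciding them is PSPACE-hard for automata with deterministic transitions and a set of initial states. We give a short proof of the hardness theorem that starts from the definition of PSPACE and uses no earlier hardness result. In our construction, the intruder's state estimate is a configuration of a Turing machine for as long as the observed events describe the computation correctly. One argument covers both notions and every fixed $K\ge 0$, with one secret state and no unobservable event. If unobservable events are allowed, one initial state suffices. We also derive each of the two characterizations in a few lines.

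**Index Terms**—Discrete-Event Systems, Pre-Opacity, Computational Complexity

## I. Introduction

Opacity asks whether a discrete-event system can keep a secret from an observer who knows its model and sees some of its events; see [11] for a recent overview. The classical notions concern the present or the past. Yang and Yin [10] proposed *pre-opacity*, which concerns the future. The instant version forbids the intruder from naming an instant, at least $K$ steps away, at which the state is certain to be secret. The trajectory version forbids it from being certain that a secret state will occur at some such instant. Their main results are a necessary and sufficient condition for each notion and the theorem that both notions are PSPACE-hard to decide [10, Theorems 2–4].

The closest existing hardness proofs fall into two groups, according to the theorem they start from.

- *Nondeterministic automata.* Hardness of opacity is obtained from universality in [2], [4]. The proof for pre-opacity in [10] starts from containment of generated languages, whose hardness follows from that of universality with all states marked [5]. It makes two automata live, replaces their nondeterminism by unobservable events, forms their union, and analyzes the case $K=0$ using the condition for trajectory pre-opacity.
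- *Families of deterministic automata.* Balun and Masopust [1, Theorem 6] treat current-state opacity of deterministic systems using Kozen's theorem on automata intersection [6].

In both groups, the simulation of a space-bounded machine takes place inside the quoted theorem, and further reductions are placed on top of it.

In this paper, we show that the simulation can be carried out directly in the system, by three transition rules. A state is a single fact about a machine configuration, and an event is a claim about what the machine is currently reading. A true claim advances the state estimate by one machine step. A false claim puts a non-secret absorbing state into the estimate, after which nothing can be revealed. The proof needs no intermediate problem, no removal of nondeterminism, no repair of liveness, and no characterization of pre-opacity. It also shows that hardness persists when all events are observable.

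The ingredients have classical sources. The representation of a configuration by head facts and cell facts is the one Bylander used for propositional planning [3]. Checking a computation by many small deterministic components is the idea behind Kozen's theorem [6]. Driving a set of states into one absorbing state, while a second one catches mistakes, is familiar from subset synchronization; see [7]–[9]. Our contribution is to combine these ideas into a single short proof for pre-opacity.

Section II recalls the model and the definitions. Section III proves the two conditions and then the hardness theorem, whose proof depends on Section II only. Section IV concludes.

## II. Preliminaries

### A. System Model

We use the model of [10]. A system is a tuple
$$G=(X,E,f,X_0)$$
with finite state set $X$, finite event set $E$, partial deterministic transition function $f:X\times E\to X$, and set of initial states $X_0\subseteq X$. It is assumed to be *live*: some event is defined at every state. We extend $f$ to strings and to sets of states as usual. The strings defined at $x$ form the language $\mathcal L(G,x)$, and $\mathcal L(G)=\bigcup_{x\in X_0}\mathcal L(G,x)$.

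A *path* is a finite or infinite sequence of states $z_0,z_1,\dots$ in which each state is obtained from the preceding one by a transition. Its length is its number of transitions. It is a path *from* $q\subseteq X$ if $z_0\in q$.

### B. Intruder Model and Pre-Opacity

The intruder sees the events in $E_o\subseteq E$, and the projection $P:E^*\to E_o^*$ erases all others. The secret states form a set $X_S\subseteq X$, and we write $Y=X\setminus X_S$. Predictions are made at the start or right after an observable event, that is, after a string in
$$\mathcal L_o(G,x)=(\mathcal L(G,x)\cap E^*E_o)\cup\{\epsilon\}.$$

**Definition 1** (Pre-Opacity [10]). Let $K\ge0$. System $G$ is *$K$-step instant pre-opaque* if, for all $x_0\in X_0$, $s\in\mathcal L_o(G,x_0)$ and $n\ge K$, there are $x_0'\in X_0$, $s'\in\mathcal L_o(G,x_0')$ and $t\in\mathcal L(G,f(x_0',s'))$ with
$$P(s')=P(s),\qquad |t|=n,\qquad f(x_0',s't)\in Y.$$
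It is *$K$-step trajectory pre-opaque* if these can always be chosen so that $f(x_0',s'w)\in Y$ for every prefix $w$ of $t$ with $|w|\ge K$.

An *estimate* is a set of the form
$$\hat{\mathcal E}(\alpha)=\{f(x_0,s): x_0\in X_0,\ s\in\mathcal L_o(G,x_0),\ P(s)=\alpha\},\qquad \alpha\in P(\mathcal L(G)).$$
In Definition 1, the observation $P(s)$ ranges over all of $P(\mathcal L(G))$, since deleting an unobservable tail does not change a projection. The state $f(x_0',s')$ ranges over $\hat{\mathcal E}(P(s))$. Hence the definition asks, for every estimate $q$ and every $n\ge K$, for a path $z_0,\dots,z_n$ from $q$ such that
$$z_n\in Y\qquad\text{(instant pre-opacity)},\tag{1}$$
$$z_K,\dots,z_n\in Y\qquad\text{(trajectory pre-opacity)}.\tag{2}$$

## III. Verification of Pre-Opacity

For $A\subseteq X$, let $W(A)$ be the set of states having a transition into $A$. Thus $W^n(A)$ is the set of states from which some path of length $n$ ends in $A$. As in [10], the two conditions rest on the finiteness of $X$. Working backward with $W$ makes the arguments brief.

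### A. Necessary and Sufficient Condition for Instant Pre-Opacity

Let $\Im_n$ be the set of states from which every path of length $n$ ends in $X_S$. The following statement combines Theorem 2 and Proposition 3 of [10].

**Theorem 1.** *System $G$ is $K$-step instant pre-opaque if and only if $q\not\subseteq\Im_n$ for every estimate $q$ and every $n\ge K$. It suffices to test $K\le n\le K+2^{|X|}-1$.*

*Proof.* A path from $q$ satisfying (1) exists exactly when $q$ meets $W^n(Y)=X\setminus\Im_n$. The sequence $W^K(Y),W^{K+1}(Y),\dots$ arises by iterating one map on a set with $2^{|X|}$ elements. It takes no new value after its first repetition, so all its values occur among its first $2^{|X|}$ terms. ∎

### B. Necessary and Sufficient Condition for Trajectory Pre-Opacity

Let $Y_j$ be the set of states that start a path of length $j$ lying entirely in $Y$. Put $\mathcal N=\bigcap_{j\ge0}Y_j$ and $\mathcal N_K=W^K(\mathcal N)$. The following is Theorem 3 of [10].

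**Theorem 2.** *System $G$ is $K$-step trajectory pre-opaque if and only if every estimate meets $\mathcal N_K$.*

*Proof.* By (2), the property says that every estimate meets $W^K(Y_j)$ for all $j\ge0$. Since $X$ is finite, the chain $Y_0\supseteq Y_1\supseteq\cdots$ has a smallest member, which is $\mathcal N$. Since $W$ is monotone, the smallest of the sets $W^K(Y_j)$ is $\mathcal N_K$. ∎

### C. The Complexity of Pre-Opacity

We now come to the main theorem, which contains Theorem 4 of [10].

**Theorem 3.** *For every fixed $K\ge0$, deciding $K$-step instant pre-opacity and deciding $K$-step trajectory pre-opacity are both PSPACE-hard. With a set of initial states allowed, this holds even if $f$ is deterministic and total, all events are observable, and there is one secret state.*

*Proof.* Let $L\in\mathrm{PSPACE}$. Take a deterministic one-tape Turing machine deciding $L$ in polynomial space, and let it idle forever instead of accepting. We obtain a machine $M$ with control states $Q$, tape alphabet $\Gamma$, one halting state $h$, and a total transition function
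$$\delta:(Q\setminus\{h\})\times\Gamma\to Q\times\Gamma\times\{-1,0,1\},$$
such that $y\in L$ if and only if $M$ never halts on $y$. Fix an input $y$. The input and the computation fit in $m$ cells, where $m$ is polynomial in $|y|$. We number the cells by $\mathbb Z_m$, so that every head move is defined.

*Construction.* A *fact* is a symbol of one of two kinds:

- $\mathsf{head}(p,i)$, read "the control state is $p$ and the head is on cell $i$";
- $\mathsf{cell}(i,a)$, read "cell $i$ contains $a$".

We identify a configuration of $M$ with the set of its $m+1$ true facts. The states of $G$ are all facts and two further states $\top$ and $\bot$, which every event fixes. Let $X_0$ be the initial configuration on $y$, and let $X_S=\{\top\}$.

The events are the triples $(p,i,a)\in Q\times\mathbb Z_m\times\Gamma$, all observable. The event $e=(p,i,a)$ claims that $\mathsf{head}(p,i)$ and $\mathsf{cell}(i,a)$ hold. Every other head fact, and every other fact about cell $i$, is said to *contradict* $e$. The event $e$ acts on facts as follows.

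1. Facts that contradict $e$ go to $\bot$.
2. If $p=h$, all remaining facts go to $\top$.
3. If $p\ne h$ and $\delta(p,a)=(p',b,d)$, then $\mathsf{head}(p,i)$ goes to $\mathsf{head}(p',i+d)$, $\mathsf{cell}(i,a)$ goes to $\mathsf{cell}(i,b)$, and facts about other cells are fixed.

The function $f$ is deterministic and total, so $G$ is live. There are $m(|Q|+|\Gamma|)+2$ states and $m|Q||\Gamma|$ events, and $G$ is computable from $y$ in polynomial time. Since all events are observable, $\hat{\mathcal E}(\alpha)=f(X_0,\alpha)$.

In a configuration $C$, exactly one event makes a true claim. Any other event $(p,i,a)$ is contradicted by the head fact of $C$ or by its fact about cell $i$. The rules therefore give:

> $(*)$ The true event maps $C$ to the next configuration, or to $\{\top\}$ if $C$ is halting. Every other event maps $C$ to a set containing $\bot$.

*Suppose $M$ halts on $y$.* By $(*)$, the true events along the computation lead to the estimate $\{\top\}$. Every path from this estimate stays in $X_S$, so (1) and (2) both fail.

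*Suppose $M$ never halts on $y$.* By $(*)$ and induction on the length of the observation, every estimate either contains $\bot$ or is a configuration of the infinite computation. In either case there is an infinite path from the estimate that avoids $\top$. In the first case, stay at $\bot$. In the second, start at any fact of the configuration and follow the true events. The prefixes of this path satisfy (1) and (2) for every $n\ge K$.

Thus, for either notion and any $K$, system $G$ is $K$-step pre-opaque if and only if $y\in L$. ∎

**Example 1.** Let $M$ have one cell, initially containing $a$. Let it start in state $p$, with $\delta(p,a)=(h,b,0)$. The true events produce the estimates
$$\{\mathsf{head}(p,0),\mathsf{cell}(0,a)\}\xrightarrow{(p,0,a)}\{\mathsf{head}(h,0),\mathsf{cell}(0,b)\}\xrightarrow{(h,0,b)}\{\top\}.$$
If the first event is instead the false claim $(h,0,a)$, the estimate becomes $\{\bot,\top\}$. The system may then be at the secret state, but the intruder can never exclude $\bot$.

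**Remark 1** (One initial state). Hardness also holds if determinism is taken to include a unique initial state, provided unobservable events are allowed. Add a non-secret state $x_*$ as the only initial state, and join it to each fact of the initial configuration by a separate unobservable event. The system remains deterministic and live, and the estimates of nonempty observations do not change. If $M$ halts, $\{\top\}$ is still an estimate. Otherwise, the one new estimate $\{x_*\}$ also has an infinite path avoiding $\top$, through the initial configuration.

**Remark 2** (Three events). The alphabet in Theorem 3 grows with the input, as the theorem in [10] permits. Three observable events suffice, with a set of initial states, if one quotes Kozen's theorem as in [1]. That theorem says that it is PSPACE-complete to decide whether a given list of total deterministic automata over $\{0,1\}$ accepts a common string [6].

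Take the disjoint union of the automata, with all their initial states. Add absorbing states $\top,\bot$ with $X_S=\{\top\}$, and an event $\#$ that sends accepting states to $\top$ and non-accepting states to $\bot$. A common accepted string $w$ gives $\hat{\mathcal E}(w\#)=\{\top\}$, so both notions fail. If there is no such string, every observation containing $\#$ has $\bot$ in its estimate, and from every other estimate the events $000\cdots$ avoid $\top$. Both notions then hold. Hardness follows because PSPACE is closed under complement.

## IV. Conclusion

We proved the PSPACE-hardness of $K$-step instant and trajectory pre-opacity by one direct simulation, and gave short derivations of their state-based conditions. In the constructed system, either some estimate consists of an absorbing secret state, or every estimate has an infinite non-secret path. This is why neither the value of $K$ nor the choice between the two notions affects the proof.
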